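\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Combinatorial Dictionary Inference When Objects Have Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the occlusion model of Blum and Ravichandran, an image is made by stacking $k$ objects from a dictionary, and segmentation asks for the source of each pixel. Their objects are unbroken strings. We ask what happens when objects have holes, allowing arbitrary shapes in any dimension, with random textures. Let $N$ be the size of the instance and $\Delta\le k$ the largest number of objects stacked over one pixel. First, we show that holes cost nothing statistically: all but $O(k\log N)$ pixels can be labeled correctly, which is optimal, and for strings this takes polynomial time. We then give a polynomial-time algorithm for arbitrary shapes that mislabels $O(k\Delta\log N)$ pixels. It sorts objects from back to front, and so tolerates objects that it cannot detect. Finally, we give evidence that efficient algorithms must lose the factor $\Delta$. For $\Delta=k^\gamma$ with any $\gamma<1/2$, improving our exponent would solve a planted detection problem that we prove hard for low-degree tests. In this sense, holes create a gap of nearly $\sqrt{k}$ between statistical and efficient segmentation.
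\end{abstract}

\section{Introduction}

Given a dictionary, we would like to explain a new observation using a few of its atoms. When atoms combine linearly, this is sparse recovery. Blum and Ravichandran \cite{BR} studied the task when atoms, called objects, combine by covering one another. Their objects are strings, so an image containing $k$ of them consists of at most $2k+1$ unbroken pieces. By recognizing the long pieces, their algorithm labels all but $O(k^2\log(ms))$ pixels for a dictionary of $m$ random strings of length at most $s$.

Fences, branches and lettering also occlude, but they have holes. In this work, we let an object occupy an \emph{arbitrary} set of pixels. Now there may be no long piece to recognize. An object may show only a small, scattered fraction of itself, and the location of that fraction depends on everything in front of it. Does the image still determine its segmentation, and can we find it efficiently?

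The answers involve the \emph{ply} $\Delta$ of the scene, the largest number of objects over a single pixel. Write $N=10msd$, where $d$ is the number of pixels and $s$ bounds the size of an object. We prove the following for objects with random textures.
\begin{itemize}
\item \textbf{Statistically, shape and ply do not matter.} The scene that best fits the image mislabels $O(k\log N)$ pixels, plus at most $8$ per adversarially corrupted pixel (Theorem~\ref{thm:nearest}). For strings it can be found in polynomial time (Theorem~\ref{thm:line}), which improves the dependence on $k$ from quadratic to linear.
\item \textbf{Arbitrary shapes can be segmented efficiently.} Our main algorithm runs in polynomial time and mislabels $O(k\min\{\Delta\log N,\sqrt{s\log N}\})$ pixels (Theorem~\ref{thm:alg}). In particular, the bound $O(k^2\log N)$ previously known for strings holds for all shapes in all dimensions.
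\item \textbf{The loss appears to be inherent.} For $\Delta= k^\gamma$ and $s= k^{2\gamma}$, both of these bounds are $k^{1+\gamma}$ up to logarithmic factors. For every $\gamma<1/2$, we give a low-degree lower bound with the same exponent (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:defs} sets up the model. Section~\ref{sec:inference} treats unlimited computation, then strings, then arbitrary shapes, and Section~\ref{sec:hard} treats hardness. We outline each proof after its statement and give it in full in the appendix.

\paragraph{Related Work}
The closest work is \cite{BR}. Its guarantee differs from ours in kind: it holds for every ``well-structured'' dictionary of strings, and the algorithm abstains where it is unsure. We count abstentions and wrong labels alike, and our algorithms do not say which of their labels are wrong.

In computer vision, Liu et al.\ \cite{Liu} approach recognition under occlusion by sparse approximation, and Henniges et al.\ \cite{OCA} by approximate inference in a generative model. Pflugfelder et al.\ \cite{PLC} use video to see through fragmented occluders. Pitkow \cite{Pitkow} derives exact segmentation probabilities in the dead leaves model, which Mahncke et al.\ \cite{Mahncke} find practical for about ten pixels. We know of no earlier guarantee of our kind for arbitrary shapes, and no earlier statistical--computational gap in this model.

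We borrow several ideas. Theorem~\ref{thm:nearest} is an analogue of the restricted isometry property \cite{CT}. The outer loop of our algorithm correlates atoms with a residual, as iterative hard thresholding does \cite{BD}. Its analysis uses the fact that threshold tests reveal little until one changes its answer, as in the sparse vector technique \cite{DR}. The lower bound uses the coordinate degree framework of Hopkins \cite{Hopkins} and Kunisky \cite{Kunisky}. Hiding a heavily overlapping family of sets among random ones is an idea used by Applebaum, Barak and Wigderson \cite{ABW}.

\section{Notation and Definitions}\label{sec:defs}

\subsection{Objects}
The \emph{canvas} $\Omega$ is a set of $d$ pixels in an integer lattice of any dimension. The dictionary has $m$ objects. Each has a \emph{shape}, which is a nonempty set of at most $s$ lattice points called its \emph{cells}, and a \emph{texture}, which gives each cell a color in $\{-1,+1\}$. The background has color $0$. We write $\Ham$ for Hamming distance and set $N=10msd$.

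\paragraph{Assumptions}
Shapes are arbitrary. Unless we say otherwise, once the shapes are fixed, all cells receive independent uniformly random colors. For intervals, these are the random objects of \cite{BR}. Any even number of colors reduces to two by merging colors.

\subsection{Image Generation}
A \emph{placement} $a$ is a translate of an object that meets the canvas. It may extend past the boundary, as in the open room model of \cite{BR}. It covers a set $S_a\subseteq\Omega$ and has color $f_a(p)$ at $p\in S_a$. Two different placements covering the same pixel do so with different cells of the dictionary.

\begin{definition}[Scene]
A \emph{scene} $\sigma$ is a list of placements, from front to back. The \emph{label} $\ell_\sigma(p)$ is the first placement covering $p$, or $\bot$ if there is none. The \emph{image} is $I_\sigma(p)=f_{\ell_\sigma(p)}(p)$, where $f_\bot=0$. The \emph{ply} is the largest number of placements in $\sigma$ that cover one pixel.
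\end{definition}

There are at most $msd$ placements, and hence at most $N^k$ scenes with at most $k$ placements.

\subsection{Statement of the Problem}
As in \cite{BR}, the \emph{true scene} $\sigma^*$ places $k$ distinct objects. Their positions and order are arbitrary, and $\Delta$ denotes the ply of $\sigma^*$. We are given the dictionary and an image $J$ with $\Ham(J,I_{\sigma^*})\le t$, and we must output a label for each pixel. An \emph{error} is a pixel $p$ whose label is not $\ell_{\sigma^*}(p)$. We write $\Err(\sigma)$ for the set of errors of $\ell_\sigma$.

\section{Inference}\label{sec:inference}

\subsection{Unlimited Computation}
We begin with what the image determines. A \emph{nearest scene} minimizes $\Ham(J,I_\sigma)$ over scenes $\sigma$ with at most $k$ placements. We allow it to use an object more than once.

\begin{theorem}\label{thm:nearest}
Fix any shapes. With probability at least $1-1/N$ over the textures, the following holds for every true scene, every $t$, and every $J$ with $\Ham(J,I_{\sigma^*})\le t$: each nearest scene makes at most $8t+72k\ln N$ errors.
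\end{theorem}

\paragraph{Proof Outline}
Where two scenes have different labels, their images disagree with probability at least $1/2$. These events are dependent, since translates of an object share cells, but they concentrate well enough for a union bound over pairs of scenes. See Appendix~\ref{app:nearest}.

\medskip
The term $k\log N$ cannot be improved when $s$ and $d$ are polynomial in $m$. Even for strings, $\Omega(k\log m)$ errors may be unavoidable (Proposition~\ref{prop:lower}).

\subsection{Objects Without Holes}

\begin{theorem}\label{thm:line}
Suppose the canvas and all shapes are intervals of $\mathbb Z$, of any lengths. Given $k$, a nearest scene can be found in polynomial time.

Moreover, suppose the textures are not random, but any two length-$w$ substrings at different locations in the dictionary differ in at least $\epsilon w$ positions, where $0<\epsilon\le1$. Then a nearest scene makes at most $(4k+1)w+2t/\epsilon$ errors.
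\end{theorem}

A $w$-well-structured dictionary in the sense of \cite{BR} satisfies this condition with $\epsilon=1/w$. Without corruptions we therefore make $O(kw)$ errors, where the bound in \cite{BR} is $O(k^2w)$ unlabeled pixels.

\paragraph{Proof Outline}
No other interval can cross a pixel at which the rearmost object is visible. These pixels split the problem into independent parts, which gives a dynamic program. See Appendix~\ref{app:line}.

\subsection{Arbitrary Shapes}
An object with holes can straddle such a pixel, so the problem no longer splits. A scene is a decision list, which suggests peeling objects off from the front, as in Rivest's algorithm \cite{Rivest}. However, some objects show too few pixels to be identified, and until they are removed, the objects behind them need not match the image.

We work from the back. In \emph{any subset} of the true placements, the rearmost member is invisible wherever it overlaps another member. On that overlap, its texture is uncorrelated with the image. This remains true however many true placements we have missed.

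\paragraph{Description of the Algorithm}
Algorithm~\ref{alg:main} improves a scene $\sigma$ over $O(\log\log N)$ rounds, each using fresh pixels. In a round, every placement $a$ receives a test set $W_a$. This contains a sample of the pixels currently labeled $a$, and a sample of the other pixels of $S_a$ at which $I_\sigma$ disagrees with $J$. With $\Lambda=30\ln N$, we say that $a$ is \emph{seen in} $T\subseteq S_a$ if
\begin{equation}\label{eq:seen}
\sum_{p\in T\cap W_a}f_a(p)J(p)>\sqrt{\Lambda\,|T\cap W_a|}.
\end{equation}
We keep the placements $a$ that are seen in $S_a$, and order them using the observation above.

\begin{algorithm}[ht]
\caption{Inference -- Arbitrary Shapes, Back to Front}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dictionary, image $J$
\STATE $R\gets\lceil\log_2\log_2N\rceil$; \ $\sigma\gets$ the empty scene
\STATE independently put each pixel in at most one of the groups $G_1,G_1',\dots,G_R,G_R'$, choosing each of $G_j$ and $G_j'$ with probability $q_j=2^{-j-1}$
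\FOR{$j=R,R-1,\dots,1$}
\STATE for each placement $a$, set\\ $W_a\gets\{p\in S_a\cap G_j:\ell_\sigma(p)\ne a,\ I_\sigma(p)\ne J(p)\}\cup\{p\in S_a\cap G_j':\ell_\sigma(p)=a\}$
\STATE $A\gets\{a: a\text{ is seen in }S_a\}$; \ $\tau\gets$ the empty scene
\WHILE{$A\ne\emptyset$}
\STATE testing in a fixed order, find the first $a\in A$ not seen in $S_a\cap\bigcup_{b\in A\setminus\{a\}}S_b$; abort if there is none
\STATE remove $a$ from $A$ and put it at the front of $\tau$
\ENDWHILE
\STATE $\sigma\gets\tau$
\ENDFOR
\RETURN $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix any shapes, any true scene, and any set $F$ of $t$ pixels. Draw the textures, and let $J$ be $I_{\sigma^*}$ with its signs flipped on $F$. Algorithm~\ref{alg:main} runs in polynomial time and is not told $k$, $\Delta$ or $t$. With probability at least $1-1/N$, it returns a scene that uses only placements of $\sigma^*$ and makes
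\[
O\Big(t+k\min\big\{\Delta\log N,\ \sqrt{s\log N}\big\}\Big)
\]
errors.
\end{theorem}

\paragraph{Proof Outline}
The argument has three steps, carried out in Appendix~\ref{app:alg}.
\begin{enumerate}
\item \textbf{False placements are never seen,} even those that are translates of true ones (Claim~\ref{cl:false}).
\item \textbf{Tests of true placements are accurate,} although they are chosen adaptively (Claim~\ref{cl:accurate}). This step is the reason for having two groups per round.
\item \textbf{Each round shrinks the error.} Take $t=0$. The noise in a test comes only from current errors, and each error affects at most $\Delta$ true placements. Up to the sampling rate, a round therefore turns $E$ errors into $O(k\Lambda+\sqrt{k\Delta\Lambda E})$ errors (Claim~\ref{cl:round}). The fixed point is $O(k\Delta\Lambda)$.
\end{enumerate}

\section{Computational Hardness of the Inference Task}\label{sec:hard}

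We now compare Theorems~\ref{thm:nearest} and~\ref{thm:alg}. Our evidence that the gap between them is real concerns the following class of tests.

\begin{definition}[Coordinate Degree]
A real function of a dictionary and an image has \emph{coordinate degree} at most $D$ if it is a sum of arbitrary functions, each depending on the whole image and on the shapes and textures of at most $D$ objects.
\end{definition}

This class contains every polynomial of degree $D$ in the input. Its failure for $D$ much larger than $\log N$ is commonly taken as evidence that no polynomial-time test exists. That inference is a conjecture, and it has known exceptions; see \cite{Kunisky}. The theorem below is unconditional.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<\gamma<1/2$. There is an $\eta>0$ such that, for infinitely many $k$, there are distributions $\cP$ and $\cQ$ on (dictionary, image) pairs, with a one-dimensional canvas and $N\le k^{O(1)}$, that have the following properties.
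\begin{enumerate}
\item Under $\cP$, we first draw shapes of size at most $k^{2\gamma}$ and a true scene of $k$ objects with ply at most $k^\gamma$. The textures are then uniformly random, and the image is uncorrupted. Under $\cQ$, the image and the objects are mutually independent.
\item Every $\psi$ of coordinate degree at most $k^\eta$ satisfies
$|\E_\cP\psi-\E_\cQ\psi|\le\sqrt{(2/k)\operatorname{Var}_\cQ\psi}$.
\item There is a polynomial-time check that, under $\cP$, accepts every labeling with at most $k^{1+\gamma-\epsilon}$ errors. Under $\cQ$, with probability $1-o(1)$, it rejects all labelings.
\end{enumerate}
\end{theorem}

Under $\cP$, with high probability, a nearest scene makes $O(k\log k)$ errors and Algorithm~\ref{alg:main} makes $O(k^{1+\gamma}\sqrt{\log k})$. An efficient algorithm making only $k^{1+\gamma-\epsilon}$ errors would, by part~3, efficiently distinguish $\cP$ from $\cQ$. By part~2, no low-degree function separates them.

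\paragraph{Proof Outline}
We need shapes that hide one another almost completely but give no hint of which pixels remain visible. Order $r$ pixels in secret, and stack the $r$ prefixes of this order with the shortest in front. Each prefix shows only its last pixel, which is uniformly distributed given the prefix as a set. The $h$-fold product of this arrangement has $\mu=r^h$ boxes, each showing one pixel. For constant $r$, only $\mu^{O(1)}$ boxes are possible, so a random box equals a given one with inverse polynomial probability.

Our canvas consists of many independent copies of this product, called blocks. An object joins boxes of volume $\beta$ from up to $\beta$ blocks. It shows $\beta$ of its $\beta^2$ pixels, which shifts its correlation with the image by just one standard deviation. When $\mu\ll\sqrt k$, we can arrange that any $j\le k^\eta$ objects share blocks only $O(j)$ times. Polynomially many random decoys then imitate every small group of true objects. They cannot imitate the whole scene, and a good labeling exposes this. See Appendix~\ref{app:hard}.

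\section{Discussion}

An image of $k$ randomly textured objects determines all but $O(k\log N)$ of its labels, whatever the shapes. For strings, and for scenes of bounded ply, this accuracy is attainable in polynomial time. In general our algorithm loses a factor $\Delta$, and low-degree evidence indicates that the resulting exponent is optimal for $\Delta$ up to $\sqrt k$.

We have not settled larger ply. As a function of $k$ alone, our evidence places the exponent for efficient segmentation between $3/2$ and $2$. Theorem~\ref{thm:alg} also needs the scene and the corruptions to be chosen independently of the textures, which Theorem~\ref{thm:nearest} does not. Finally, our hard instances hide their structure in highly fragmented shapes. They do not rule out better algorithms for convex shapes in the plane, or algorithms allowed unlimited time to preprocess the dictionary.

\appendix

\section{A Concentration Lemma}

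The following lemma handles the dependence caused by translates of one object.

\begin{lemma}\label{lem:pointer}
Let $x_1,\dots,x_n$ be independent uniform signs. Suppose each $y_i$ is either a constant in $[-1,1]$ or a fixed sign times $x_{j(i)}$, for a fixed index $j(i)\neq i$. Then $\Pr[\sum_i x_iy_i\ge\lambda]\le e^{-\lambda^2/(6n)}$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
Consider the graph with edges $\{i,j(i)\}$. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most $2$. The vertices can therefore be split into three independent sets, of sizes $n_1,n_2,n_3$. Let $Z_c$ be the part of the sum indexed by the $c$th set. Given the signs outside that set, its coefficients $y_i$ are fixed, so $\E e^{\theta Z_c}\le e^{\theta^2n_c/2}$ for all $\theta$. By H\"older's inequality,
\[
\E e^{\theta(Z_1+Z_2+Z_3)}\le\prod_c\big(\E e^{3\theta Z_c}\big)^{1/3}\le e^{3\theta^2n/2}.
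\]
Apply Markov's inequality with $\theta=\lambda/(3n)$.
\end{proof}

\section{Proofs for Inference}

\subsection{Unlimited Computation (Theorem~\ref{thm:nearest})}\label{app:nearest}

\begin{proof}
Fix a true scene $\sigma^*$ and a scene $\sigma$ with at most $k$ placements. Let $W$ be the set of pixels where their labels differ and neither is $\bot$. At every other pixel of $\Err(\sigma)$, the two images certainly differ.

Since $\sigma^*$ uses distinct objects, the values $x_p=I_{\sigma^*}(p)$ for $p\in W$ are the colors of distinct cells. Condition on all other cells. Then $I_\sigma(p)$ is either a constant or $x_{p'}$ for some $p'\ne p$. If $|W|\ge72k\ln N$, Lemma~\ref{lem:pointer} gives
\[
\Pr\Big[\sum_{p\in W}I_{\sigma^*}(p)I_\sigma(p)\ge|W|/2\Big]\le e^{-|W|/24}\le N^{-3k}.
\]
Outside this event, the images differ on at least $|W|/4$ pixels of $W$. There are at most $N^{2k}$ pairs of scenes. So with probability at least $1-1/N$, all pairs satisfy
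\[
|\Err(\sigma)|\le4\,\Ham(I_\sigma,I_{\sigma^*})+72k\ln N.
\]
A nearest scene has $\Ham(J,I_\sigma)\le t$, and hence $\Ham(I_\sigma,I_{\sigma^*})\le2t$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $m\ge4$, $k\le m/2$ and $b=\lfloor\frac12\log_2m\rfloor$. For every dictionary of $m$ two-color strings of length at least $b$, there is a distribution over true scenes on which every algorithm makes at least $kb(1-2/\sqrt m)$ errors in expectation.
\end{proposition}

\begin{proof}
Use the canvas $\{1,\dots,kb\}$ and a uniformly random list of $k$ distinct objects. Start the $j$th object at pixel $(j-1)b+1$, with later objects in front. Each object shows exactly its first $b$ cells. Given all the other objects, the $j$th is uniform over at least $m/2$ possibilities, while the image takes at most $2^b\le\sqrt m$ values. Each pixel is therefore labeled correctly with probability at most $2/\sqrt m$.
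\end{proof}

\subsection{Objects Without Holes (Theorem~\ref{thm:line})}\label{app:line}

\begin{proof}
Consider scenes of at most $c$ placements whose sets $S_a$ have union exactly $[i,j]$. Let $\Phi(i,j,c)$ be the least number of disagreements that such a scene has with $J$ on $[i,j]$. It is $0$ for an empty interval, and $\infty$ if there is no such scene.

Take such a scene on a nonempty interval, and delete its invisible placements. Let $a$ be the rearmost remaining placement, visible at $p_1<\dots<p_n$, and put $p_0=i-1$ and $p_{n+1}=j+1$. No other placement covers any $p_l$. Each therefore lies within one gap $[p_l+1,p_{l+1}-1]$, and together they cover the gaps. Conversely, any scenes that exactly cover the gaps can be put in front of $a$. Thus
\[
\Phi(i,j,c)=\min\Big\{\sum_{l=1}^n\mathbf 1[f_a(p_l)\ne J(p_l)]+\sum_{l=0}^n\Phi(p_l+1,\,p_{l+1}-1,\,c_l)\Big\},
\]
where the minimum is over $a$ with $S_a\subseteq[i,j]$, nonempty sets $\{p_1<\dots<p_n\}\subseteq S_a$, and budgets with $\sum_l c_l\le c-1$. For fixed $a$, this is a shortest path problem whose states are the latest $p_l$ and the budget used so far. So the table can be filled in polynomial time, in order of increasing $c$. To find a nearest scene, run the same minimization on the whole canvas with the background in the role of $a$, allowing $n=0$ and total budget $k$.

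For the second statement, let $\sigma$ be a nearest scene. The endpoints of the placements in $\sigma$ and $\sigma^*$ cut the canvas into at most $4k+1$ runs on which both labels are constant. On a run of length $n$ where the labels differ, the images differ in at least $\epsilon w\lfloor n/w\rfloor\ge\epsilon(n-w)$ pixels. Summing over these runs gives $\epsilon\big(|\Err(\sigma)|-(4k+1)w\big)\le\Ham(I_\sigma,I_{\sigma^*})\le2t$.
\end{proof}

\subsection{Arbitrary Shapes (Theorem~\ref{thm:alg})}\label{app:alg}

Call a placement \emph{true} if it belongs to $\sigma^*$, and \emph{false} otherwise. For a true placement $a$, let $V_a$ be the set of pixels that $\sigma^*$ labels $a$. These sets partition the set $\Omega^*$ of covered pixels. For true $a$ and $p\in S_a$, put
\[
z_{a,p}=f_a(p)J(p).
\]
If $p\in V_a$, this is $-1$ for $p\in F$ and $+1$ otherwise. We call the remaining $z_{a,p}$ \emph{hidden signs}. The true objects are distinct, so the colors $f_a(p)$ of true placements are independent. The hidden signs and the values $J(p)$, $p\in\Omega^*$, are obtained from these colors by a bijection. They are therefore independent uniform signs, and they are independent of the \emph{unused} cells, those that no true placement puts on the canvas.

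We analyze the \emph{restricted run}, in which the algorithm considers only true placements. In this run, $I_\sigma(p)=J(p)=0$ outside $\Omega^*$. For $p\in\Omega^*$,
\begin{equation}\label{eq:mismatch}
I_\sigma(p)\ne J(p)\quad\Longleftrightarrow\quad\ell_\sigma(p)=\bot\ \text{ or }\ z_{\ell_\sigma(p),p}=-1.
\end{equation}
Hence the restricted run is determined by the groups and the hidden signs. Moreover, round $j$ reads hidden signs only at pixels of $G_j\cup G_j'$.

\begin{claim}\label{cl:false}
With probability at least $1-RN^{-4}$, the algorithm coincides with the restricted run.
\end{claim}

\begin{proof}
Condition on the groups, the hidden signs and the unused cells. This fixes the restricted run. By \eqref{eq:mismatch}, it also fixes the test set $W_a\subseteq\Omega^*$ that a false placement $a$ would receive in each round. The values $J(p)$, $p\in\Omega^*$, remain independent and uniform.

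For $p\in W_a$, the cell that $a$ puts at $p$ is either unused, or is put at some pixel $p'$ by a true placement $b$. In the second case $p'\ne p$, because $a\ne b$, and $f_a(p)=z_{b,p'}J(p')$. After also conditioning on $J$ outside $W_a$, we may apply Lemma~\ref{lem:pointer}. It shows that $a$ is seen in $S_a$ with probability at most $e^{-\Lambda/6}=N^{-5}$. Take a union bound over rounds and placements. If no false placement is seen, the two runs agree by induction on the rounds.
\end{proof}

\begin{claim}\label{cl:accurate}
With probability at least $1-2Rk(k+1)N^{-15}$, whenever the restricted run tests a placement $a$ on a set $T$,
\begin{equation}\label{eq:accurate}
\Big|\sum_{p\in H}z_{a,p}\Big|\le\sqrt{\Lambda|H|},\qquad\text{where }H=(T\cap W_a)\setminus V_a.
\end{equation}
\end{claim}

\begin{proof}
Fix a round $j$ and a true placement $a$. We condition in three stages.
\begin{enumerate}
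\item Reveal the groups and all hidden signs in the groups of earlier rounds. This fixes $\sigma$.
\item Reveal $z_{\ell_\sigma(p),p}$ for each $p\in G_j$ with $\ell_\sigma(p)\ne\bot$. By \eqref{eq:mismatch}, this fixes every test set.
\item Reveal the hidden signs of all placements other than $a$.
\end{enumerate}
No hidden sign $z_{a,p}$ with $p\in W_a$ has been revealed. Indeed, such a pixel either lies in $G_j'$, or lies in $G_j$ and has $\ell_\sigma(p)\ne a$. These signs are therefore still independent and uniform.

Now simulate the round, answering ``seen'' to every test of $a$. The simulation uses only revealed information. It tests $a$ once when forming $A$, and at most once in each of at most $k$ passes of the while loop. So it produces a fixed list of at most $k+1$ sets. The actual round agrees with the simulation up to the first test at which $a$ is not seen, and it never tests $a$ after that. Thus every actual test of $a$ is on the list. By Hoeffding's inequality, each set on the list violates \eqref{eq:accurate} with probability at most $2e^{-\Lambda/2}=2N^{-15}$. Take a union bound over the list, $a$ and $j$.
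\end{proof}

Next we relate errors on the test sets to errors on the whole canvas.

\begin{claim}\label{cl:sample}
With probability at least $1-RN^{-28}$, the following holds for every $j$ and all scenes $\sigma,\tau$ made of distinct true placements. Form the test sets from $\sigma$, $G_j$ and $G_j'$, and let $X=\sum_{a\text{ true}}|\Err(\tau)\cap V_a\cap W_a|$. Then
\[
|\Err(\tau)|\le\max\{4X,\,16k\Lambda\}/q_j.
\]
\end{claim}

\begin{proof}
Fix $j,\sigma,\tau$, and let $p\in V_a$. If $\ell_\sigma(p)$ is $a$ or $\bot$, then $p\in W_a$ with probability $q_j$. Otherwise, by \eqref{eq:mismatch}, the probability is $q_j/2$. These events are independent over pixels. Since $\Err(\tau)\subseteq\Omega^*$, we have $\E X\ge q_j|\Err(\tau)|/2$. If $|\Err(\tau)|>16k\Lambda/q_j$, the Chernoff bound gives
\[
\Pr\big[X<q_j|\Err(\tau)|/4\big]\le e^{-q_j|\Err(\tau)|/16}\le N^{-30k}.
\]
There are at most $RN^{2k}$ choices of $j,\sigma,\tau$.
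\end{proof}

\begin{claim}\label{cl:round}
On the events of Claims~\ref{cl:accurate} and~\ref{cl:sample}, the restricted run does not abort. If round $j$ starts with $E_j$ errors and ends with $E_{j-1}$ errors, then
\begin{equation}\label{eq:rec}
E_{j-1}\le2^{j+5}\Big(t+k\Lambda+\sqrt{k\Lambda\min\{ks,\ \Delta(E_j+t)\}}\Big).
\end{equation}
\end{claim}

\begin{proof}
In any pass of the while loop, let $a$ be the member of $A$ that is rearmost in $\sigma^*$. Its overlap with the other members is disjoint from $V_a$. If the pass reaches $a$, then $a$ is not seen, by \eqref{eq:accurate}. So the run does not abort.

Each true placement $a$ now has a last test in the round, on a set $T_a$ in which it is not seen. If $a$ was left out of $A$, then $T_a=S_a$. Otherwise $T_a$ is the part of $S_a$ covered by the placements in front of $a$ in $\tau$. In both cases,
\[
\Err(\tau)\cap V_a=T_a\cap V_a.
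\]
Put $v_a=|T_a\cap W_a\cap V_a|$, $u_a=|(T_a\cap W_a)\setminus V_a|$ and $t_a=|V_a\cap F|$. Since \eqref{eq:accurate} holds and \eqref{eq:seen} fails,
\[
v_a-2t_a-\sqrt{\Lambda u_a}\le\sqrt{\Lambda(v_a+u_a)}\le\frac{v_a+\Lambda}2+\sqrt{\Lambda u_a}.
\]
Hence $v_a\le4t_a+\Lambda+4\sqrt{\Lambda u_a}$. Summing over $a$ and applying Cauchy--Schwarz,
\[
X=\sum_av_a\le4\Big(t+k\Lambda+\sqrt{k\Lambda\textstyle\sum_au_a}\Big).
\]

It remains to bound $\sum_a u_a$. A pixel of $W_a\setminus V_a$ is either wrongly labeled $a$ by $\sigma$, or has $I_\sigma(p)\ne J(p)$. Either way it lies in $\Err(\sigma)\cup F$. It is counted for at most $\Delta$ true placements, so $\sum_au_a\le\Delta(E_j+t)$. Also $\sum_au_a\le ks$. Claim~\ref{cl:sample} now gives \eqref{eq:rec}, because $16/q_j=2^{j+5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each round makes $O(N^2)$ tests, so the running time is polynomial. Since $R\le N$, $k+1\le N$ and $N\ge 10$, the three failure probabilities sum to at most $1/N$. Assume that all three events hold.

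Put $B=t+k\Delta\Lambda$ and $y_j=\max\{1,E_j/B\}$. Then $t+k\Lambda\le B$ and $k\Lambda\Delta(E_j+t)\le2B^2y_j$. So \eqref{eq:rec} gives $y_{j-1}\le2^{j+7}\sqrt{y_j}$. As $y_R\le N$,
\[
\log_2y_0\le\sum_{j\ge1}(j+7)2^{1-j}+2^{-R}\log_2N\le19.
\]
Thus $E_0=O(t+k\Delta\log N)$.

For the other bound, \eqref{eq:rec} with $j=1$ gives $E_0\le64(t+k\Lambda+k\sqrt{s\Lambda})$. This suffices if $s\ge\Lambda$. If $s<\Lambda$, then $E_0\le|\Omega^*|\le ks\le k\sqrt{s\Lambda}$.
\end{proof}

\section{Proofs for Computational Hardness (Theorem~\ref{thm:hard})}\label{app:hard}

\subsection{Construction}

\paragraph{Parameters}
For an integer $r\ge2$, define $\delta$ by $r^\delta=1+\frac12+\dots+\frac1r$. Since $\delta\to0$ as $r$ grows, we can fix a constant $r$ with
\begin{equation}\label{eq:r}
(1+\gamma\delta)(1+\gamma-\epsilon)<1+\gamma.
\end{equation}
Let $h$ be a sufficiently large integer, and put $\mu=r^h$ and $g=\lceil\mu^{1/\gamma}\rceil$. The canvas is an interval of $d=g\mu$ pixels, divided into $g$ \emph{blocks}. We identify each block with $[r]^h$. All asymptotics are as $h\to\infty$.

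\paragraph{Boxes and Frames}
A \emph{type} is a vector $i\in[r]^h$, and its volume is $\beta(i)=\prod_li_l$. A \emph{box of type $i$} is a set $X_1\times\dots\times X_h$, where the $X_l$ are arbitrary subsets of $[r]$ with $|X_l|=i_l$. There are at most $2^{rh}$ boxes of each type.

A \emph{frame} $\pi$ is an $h$-tuple of permutations of $[r]$. For each type $i$ it determines a box and a \emph{corner} of that box,
\[
B_i(\pi)=\prod_{l=1}^h\pi_l(\{1,\dots,i_l\}),\qquad\pi(i)=(\pi_1(i_1),\dots,\pi_h(i_h)).
\]
If $\pi$ is uniform, then $B_i(\pi)$ is a uniform box of type $i$. Given this box, $\pi(i)$ is uniform in it.

\paragraph{Slots}
For each type $i$, we partition the blocks into $\lceil g/\beta(i)\rceil$ sets of size at most $\beta(i)$. A type $i$ together with one of its sets $\Gamma$ is a \emph{slot}. Let $k$ be the number of slots. The type $(1,\dots,1)$ has $g$ slots, and $\sum_i1/\beta(i)=\mu^\delta$. Since $g\ge\beta(i)$ for every $i$, it follows that
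\[
g\le k\le2g\mu^\delta.
\]
In particular $\mu\le k^\gamma$, and both $2^{rh}$ and $(r!)^h$ are polynomial in $k$. By \eqref{eq:r} and $\epsilon<\gamma$,
\begin{equation}\label{eq:sizes}
k^{1+\gamma-\epsilon}=o(d)\qquad\text{and}\qquad k\log k=o(d).
\end{equation}
Because $\gamma<1/2$, there is a constant $\eta>0$ with $g/\mu^2\ge k^{3\eta}$. Put $D=\lfloor k^\eta\rfloor$ and $C=\lceil2/\eta\rceil$.

\begin{lemma}\label{lem:expand}
The partitions can be chosen so that the sets $\Gamma_1,\dots,\Gamma_j$ of any $j\le D$ distinct slots satisfy $\sum_l|\Gamma_l|-|\bigcup_l\Gamma_l|\le Cj$.
\end{lemma}

\begin{proof}
For each type independently, order the blocks at random and cut the order into pieces of length $\beta(i)$, the last possibly shorter. Fix $j$ slots and reveal their blocks one at a time. There are at most $j\mu$ draws, each uniform over at least $g-j\mu\ge g/2$ blocks. Given the past, a draw repeats an earlier one with probability at most $2j\mu/g$. The probability of $Cj$ or more repeats is therefore at most
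\[
\binom{j\mu}{Cj}\Big(\frac{2j\mu}g\Big)^{Cj}\le\Big(\frac{2eD\mu^2}g\Big)^{Cj}\le k^{-\eta Cj}\le k^{-2j}.
\]
Summing over all sets of at most $D$ slots gives at most $\sum_{j\ge1}k^{-j}<1$.
\end{proof}

Fix such partitions. Put $K=e\cdot2^{2C(rh+1)}$ and $M=\lceil k^2K\rceil$. The dictionary has $M$ objects for each slot, called its \emph{candidates}. Thus $m=kM$ is polynomial in $k$.

\paragraph{The Distribution $\cQ$}
The shape of a candidate for the slot $(i,\Gamma)$ is a union of uniformly random boxes of type $i$, one in each block of $\Gamma$. Textures are uniform, and $J$ is uniform in $\{-1,+1\}^d$. All choices are independent.

\paragraph{The Distribution $\cP$}
Draw shapes as in $\cQ$. Independently draw a uniform frame $\pi^x$ for each block $x$, and \emph{choose} a uniform candidate from each slot. Replace the shape of the chosen candidate for $(i,\Gamma)$ by the union of the boxes $B_i(\pi^x)$ in the blocks $x\in\Gamma$. The true scene lists the chosen candidates, untranslated, in lexicographic order of type. Chosen candidates of equal type are disjoint, so ties do not matter. Finally, draw uniform textures and let $J=I_{\sigma^*}$.

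\medskip
All shapes have size at most $\mu^2\le k^{2\gamma}$. Each block meets one chosen candidate of each type, so the ply is at most $\mu\le k^\gamma$. Also $N\le k^{O(1)}$. This proves part~1 of the theorem.

The pixel $\pi^x(i)$ lies in $B_{i'}(\pi^x)$ exactly when $i'\ge i$ in every coordinate, and the lexicographically first such $i'$ is $i$. Hence every pixel is covered, and \emph{each chosen candidate is visible exactly at the corners of its boxes}.

\subsection{Low-Degree Functions Do Not Separate the Distributions}

For an object $o$, let $Y_o$ consist of its shape and the signs $z_{o,p}=f_o(p)J(p)$, where $f_o$ is its untranslated texture. Given $J$, this is equivalent to the object itself. Under both distributions, $J$ is uniform and independent of $Y=(Y_o)_o$. Under $\cQ$, the $Y_o$ are independent and all their signs are uniform. Under $\cP$, given the frames, choices and shapes, the signs at the corners of chosen candidates are $+1$, and all others are independent and uniform.

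All densities and norms below are with respect to $\cQ$, and $\|\cdot\|$ is the $L^2$ norm.

\begin{lemma}\label{lem:moment}
Let $U$ be a set of $j\le D$ candidates from distinct slots. Let $\rho_U$ be the density of $Y_U=(Y_o)_{o\in U}$ under $\cP$, given that all of them are chosen. Then $\|\rho_U\|^2\le K^j$.
\end{lemma}

\begin{proof}
Under both this conditional law and $\cQ$, the parts of $Y_U$ in different blocks are independent. So $\|\rho_U\|^2$ is a product over blocks. Let $n_x$ be the number of members of $U$ that meet block $x$.

Suppose $n_x=1$, and let $\beta$ be the volume of the box $B$ in that block. The box is uniform, and its corner is uniform in it. The block's density is therefore $1+\frac1\beta\sum_{p\in B}z_{o,p}$, whose second moment is $1+1/\beta$. A candidate of this type meets at most $\beta$ blocks, so these factors multiply to at most $e$ per candidate.

Suppose $n_x\ge2$. Given the frame, we have fixed $n_x$ boxes and $n_x$ signs, so the density is at most $2^{(rh+1)n_x}$. The same bound holds after averaging over frames. The second moment of a density is at most its maximum.

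Finally, Lemma~\ref{lem:expand} gives $\sum_{x:n_x\ge2}n_x\le2\sum_{x:n_x\ge1}(n_x-1)\le2Cj$. Hence $\|\rho_U\|^2\le e^j2^{2C(rh+1)j}=K^j$.
\end{proof}

\begin{proof}[Proof of part 2]
We use the Efron--Stein decomposition \cite[Section 8.3]{OD}. Any function $L$ of the independent variables $Y_o$ is an orthogonal sum $\sum_UL_U$ over sets of objects. The component $L_U$ is an orthogonal projection of $L$. It depends only on $Y_U$, and it is orthogonal to every function that ignores some coordinate in $U$. In particular, $\|L_U\|\le\|\E_\cQ[L\mid Y_U]\|$.

Let $L$ be the density of $Y$ under $\cP$. It is the average, over the set $c$ of chosen candidates, of conditional densities $L^c$ that depend only on $Y_c$. We have $(L^c)_U=0$ unless $U\subseteq c$, and in that case $\E_\cQ[L^c\mid Y_U]=\rho_U$. Thus $L_U=0$ if $U$ contains two candidates from one slot. For any other $U$ of size $j\le D$, the event $U\subseteq c$ has probability $M^{-j}$. Lemma~\ref{lem:moment} then gives $\|L_U\|\le M^{-j}K^{j/2}$. Writing $L'=\sum_{1\le|U|\le D}L_U$, we obtain
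\[
\|L'\|^2\le\sum_{j=1}^D\binom kjM^j\cdot M^{-2j}K^j\le(1+K/M)^k-1\le e^{1/k}-1\le\frac2k.
\]

Let $\psi$ have coordinate degree at most $D$. For each fixed $J$, it is orthogonal to every $L_U$ with $|U|>D$. Since $L_\emptyset=1$ and $\E_\cQ L'=0$,
\[
\E_\cP\psi-\E_\cQ\psi=\E_\cQ[\psi L']=\E_\cQ\big[(\psi-\E_\cQ\psi)L'\big].
\]
The result follows by Cauchy--Schwarz.
\end{proof}

\subsection{A Good Labeling Separates the Distributions}

\begin{proof}[Proof of part 3]
A labeling assigns to each pixel the type of the object it names, if any. A frame $\pi$ assigns type $i$ to the pixel $\pi(i)$. The check has two steps.
\begin{enumerate}
\item For each block $x$, try all $(r!)^h$ frames. Let $\hat\pi^x$ be one whose types agree with the labeling on the most pixels.
\item Give a candidate for the slot $(i,\Gamma)$ one point for each $x\in\Gamma$ in which its box is $B_i(\hat\pi^x)$. Add up the best score in each slot, and accept if the total is at least $0.9d$.
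\end{enumerate}
Both steps take polynomial time.

Consider $\cP$. Two different permutations of $[r]$ differ in at least two places, so two different frames assign different types to at least $2\mu/r$ pixels. Hence $\hat\pi^x=\pi^x$ in every block with fewer than $\mu/r$ errors. By \eqref{eq:sizes}, a labeling with at most $k^{1+\gamma-\epsilon}$ errors has at most $d/(10r)$ errors. So at least $0.9g$ frames are recovered. Each of them gives $\mu$ points to the chosen candidates, and the check accepts.

Now consider $\cQ$. Fix one frame per block and one candidate per slot. Their total score is a sum of $d$ independent indicators, one for each pair of a type and a block. All of these have mean at most $1/r\le1/2$, except for the $g$ indicators of type $(r,\dots,r)$. The expected total is thus at most $d/2+g\le0.6d$. By Hoeffding's inequality, the total reaches $0.9d$ with probability at most $e^{-0.18d}$. The number of ways to fix the frames and candidates is $(r!)^{hg}M^k=e^{O(k\log k)}$, which is $e^{o(d)}$ by \eqref{eq:sizes}. So with probability $1-o(1)$, no choice reaches $0.9d$, and every labeling is rejected.
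\end{proof}

\end{document}
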